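\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb R}
\def\bZ{\mathbb Z}
\def\bbb{{\bf b}}
\def\cN{\mathcal N}
\def\cC{\mathcal C}
\def\cT{\mathcal T}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}
\DeclareMathOperator{\sech}{sech}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Convergence of Deep Convolutional Neural Networks\\ to Squared Airy Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditions of Xu and Zhang for convergence of a deep ReLU convolutional neural network require its filter masks to approach the identity. We establish a limit theorem for networks whose masks stay away from the identity. The mask may be any low-pass mask with zero variance and nonzero third central moment, such as $(-1,6,3)/8$ or a Daubechies mask with at least four entries. Summable biases and summable perturbations of the mask are allowed. After recentering and an isometric dilation by the cube root of the depth, the network converges in $L^2$, uniformly in the input. Between consecutive zeros of the Airy function $\Ai$, the limit is a multiple of $\Ai^2$, and the multipliers form a nonincreasing sequence. Without biases and perturbations, every nonzero input has a nonzero limit, and the limits are dense in this infinite-dimensional cone as the input dimension varies. The effect is caused by the activation function: without ReLU, the norm of the output tends to zero. Among minimum-phase low-pass masks, zero variance is necessary and sufficient for the signal to survive at infinite depth.
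\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) obtain their expressive power by stacking many layers with short filters. Even with a single channel, they approximate every continuous function on a cube when the depth is large, \cite{Zhou}. A mathematical theory of depth should also say what a given network computes in the limit when more and more layers are appended to it.

Xu and Zhang posed this question for ReLU networks of fixed width in \cite{XZ1}, and for CNNs, whose widths grow with the depth, in \cite{XZ2}. They proved that a CNN converges if its biases are summable and its masks are, up to scalar factors, summable perturbations of the identity mask. Other activation functions, pooling and residual connections were treated in \cite{HXZ,HZ,XZ3}. These results concern layers that approach the identity, or layers that are eventually strict contractions. In the first case the late layers hardly act on the signal. In the second case the limit does not depend on the input. They leave open what happens when every layer applies a nontrivial filter and the signal spreads over the growing width.

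For linear networks this is de Forest's problem on convolution powers of a signed sequence. The limit laws include the Gaussian and the Airy function, \cite{DSC,Greville,RSC}. For a low-pass mask, the $\ell^2$ norm of the output tends to zero, and the leading term retains only the sum of the input components. Much less is known when ReLU is applied after each convolution. Gaussian effective receptive fields were studied in \cite{Luo}. Diffusion, vibration and translation under repeated rectified convolution were illustrated in \cite{FT}. We are not aware of an earlier limit law for a spreading signal in which ReLU changes the limiting shape.

We shall prove such a law. Let the mask be low-pass with mean $\alpha$, variance zero and third central moment $\gamma\ne0$, and put $r_n=(2\gamma n)^{1/3}$. Our main result, Theorem \ref{main}, states that the output of the $n$-th layer satisfies, in the sense of $L^2$,
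$$
\cN_n(x)_j\approx |r_n|^{-1/2}\,V_x\Bigl(\frac{j-\alpha n}{r_n}\Bigr),\qquad
V_x=\sum_{k=1}^\infty c_k(x)\,\Ai^2\,{\bf 1}_{(a_k,a_{k-1})}.
$$
Here $a_1>a_2>\cdots$ are the zeros of $\Ai$, $a_0=+\infty$, and $c_1(x)\ge c_2(x)\ge\cdots\ge0$. For the network without biases, Theorem \ref{nonzero} shows that $c_1(x)>0$ whenever $x\neq0$, and that arbitrarily many of the features $c_k$ are linearly independent when the input dimension is large. Thus ReLU, which never increases the norm of a vector, prevents the loss of energy that occurs in the linear network.

The layers are neither order preserving nor strictly contractive, and the limit is not determined by a conserved mass. Our first strategy is to regard the network as a nonnegative supersolution of the Airy equation. A pointwise inequality for the energy flux shows that such a supersolution cannot radiate its energy to infinity. Our second strategy is to apply the same inequality to the discrete problem, where it improves any frequency bound until the discretization errors are summable. We use several classical devices: Kato's weighted energy identity \cite{Kato}, Davies' exponential weights \cite{Davies}, Krylov--Bogolyubov time averages, and comparison with fixed points of a nonexpansive evolution as in \cite{Opial}.

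The paper proceeds as follows. Section 2 describes the networks and defines their convergence after rescaling. Section 3 proves a convergence theorem for supersolutions. In Section 4 we construct a supersolution from a CNN, and in Section 5 we control the errors of this construction. The results on CNNs are presented in Section 6.

\section{Convolutional Neural Networks with a Low-Pass Mask}

In this section, we specify the networks, the masks and the notion of convergence. Let $\sigma(t):=\max(t,0)$ act componentwise. Given finite masks $w^{(n)}$ and finite bias vectors $\bbb_n$, the CNN of \cite{XZ2,Zhou} is
\begin{equation}\label{cnn}
\cN_0(x):=x\in[0,1]^d,\qquad \cN_n(x):=\sigma\bigl(w^{(n)}*\cN_{n-1}(x)+\bbb_n\bigr),\quad n\ge1.
\end{equation}
All vectors are extended by zeros to sequences on $\bZ$. We write $\|\cdot\|$ for the norm of $\ell^2(\bZ)$ or $L^2(\bR)$, and set $\hat u(\xi):=\sum_ju_je^{-ij\xi}$ and $\hat f(\eta):=\int f(y)e^{-iy\eta}dy$. The letters $c,C$ denote positive constants that may change from line to line.

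\begin{definition}{\bf (Low-pass masks and their order)}
A finitely supported real sequence $w$ is low-pass if $\hat w(0)=1$ and $|\hat w(\xi)|<1$ for $0<|\xi|\le\pi$. Its mean and central moments are
$$
\alpha:=\sum_j jw_j,\qquad \gamma_k:=\sum_j(j-\alpha)^kw_j.
$$
Its order $\nu$ is the least $k\ge2$ with $\gamma_k\ne0$.
\end{definition}

With $m(\xi):=e^{i\alpha\xi}\hat w(\xi)$, we have near the origin
\begin{equation}\label{logm}
\log m(\xi)=\frac{\gamma_\nu}{\nu!}(-i\xi)^\nu+O(|\xi|^{\nu+1}).
\end{equation}
Examples of order three are the Lax--Wendroff masks
\begin{equation}\label{LW}
w=\Bigl(\frac{a(a-1)}2,\ 1-a^2,\ \frac{a(a+1)}2\Bigr),\qquad 0<|a|<1,
\end{equation}
for which $|\hat w(\xi)|^2=1-4a^2(1-a^2)\sin^4(\xi/2)$ and $\gamma_3=a(1-a^2)$. We impose the summability hypotheses of \cite{XZ2}, with a low-pass mask $w$ in place of the identity:
\begin{equation}\label{summable}
\sum_{n=1}^\infty\|w^{(n)}-w\|_{\ell^1}<+\infty,\qquad \sum_{n=1}^\infty\|\bbb_n\|<+\infty.
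\end{equation}

Put $\cT u:=\sigma(w*u)$. A {\bf trajectory} is a sequence $(u_n)_{n\ge N}$ of finitely supported nonnegative sequences with $u_{n+1}=\cT u_n$. Along a trajectory,
\begin{equation}\label{defect}
\lambda_n:=u_{n+1}-w*u_n\ge0,\qquad 0\le D_n:=\|u_n\|^2-\|w*u_n\|^2\le\|u_n\|^2-\|u_{n+1}\|^2.
\end{equation}
Let $(\nabla u)_j:=u_j-u_{j-1}$. We need two elementary facts.

\begin{lemma}\label{basic}
Let $w$ be low-pass, and let $2q$ be the multiplicity of the zero of $1-|\hat w|^2$ at the origin. Along every trajectory, $\sum_n\|\nabla u_n\|^{2q}<+\infty$ and $\|\nabla u_n\|=O(n^{-1/(2q)})$.
\end{lemma}
\begin{proof}
We have $1-|\hat w(\xi)|^2\ge c|1-e^{i\xi}|^{2q}$. Parseval's identity and H\"older's inequality give $\|\nabla u_n\|^{2q}\le C\|u_n\|^{2q-2}D_n$, which is summable by (\ref{defect}). Since $\cT$ is nonexpansive and commutes with shifts, $\|\nabla u_n\|$ is nonincreasing. This yields the second claim.
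\end{proof}

\begin{lemma}\label{perturb}
Under (\ref{summable}), the maps $\cN_n$ have a common Lipschitz constant, and
$$
\lim_{N\to\infty}\ \sup_{n\ge N}\ \sup_{x\in[0,1]^d}\|\cN_n(x)-\cT^{n-N}\cN_N(x)\|=0.
$$
\end{lemma}
\begin{proof}
The $n$-th layer has Lipschitz constant at most $1+\|w^{(n)}-w\|_{\ell^1}$. Hence the $\cN_n$ are uniformly Lipschitz and uniformly bounded. It follows that $\|\cN_n(x)-\cT\cN_{n-1}(x)\|\le C\|w^{(n)}-w\|_{\ell^1}+\|\bbb_n\|$. We sum these errors, using that $\cT$ is nonexpansive.
\end{proof}

\begin{definition}{\bf (Convergence after rescaling)}
Let $w$ have order three, and put $\gamma:=\gamma_3$ and $r_n:=(2\gamma n)^{1/3}\in\bR$. Define the isometry $S_n:\ell^2(\bZ)\to L^2(\bR)$ by
$$
(S_nu)(y):=|r_n|^{1/2}u_j\quad\mbox{if }\ |\alpha n+r_ny-j|<\tfrac12.
$$
The CNN converges uniformly after rescaling to $\cN:[0,1]^d\to L^2(\bR)$ if
$$
\lim_{n\to\infty}\sup_{x\in[0,1]^d}\|S_n\cN_n(x)-\cN(x)\|=0.
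$$
\end{definition}

Note that $S_n$ does not amplify the signal. The reflection $j\mapsto-j$ changes the signs of $\alpha$ and $\gamma$ and leaves the rescaled outputs unchanged. We therefore assume $\gamma>0$ in the proofs.

To describe the limits, let $0>a_1>a_2>\cdots$ be the zeros of $\Ai$, $a_0:=+\infty$ and $I_k:=(a_k,a_{k-1})$.

\begin{definition}{\bf (Squared Airy profiles)}
The cone $\cC$ consists of all $V\in L^2(\bR)$ such that $V=c_k\Ai^2$ on $I_k$ for every $k\ge1$, with constants $c_1\ge c_2\ge\cdots\ge0$.
\end{definition}

This is the closed convex cone generated by the functions $V_k:=\Ai^2\,{\bf 1}_{(a_k,\infty)}$. We recall from \cite[Chapter 9]{DLMF} that $\Ai$ and $\Bi$ solve $f''=yf$ with Wronskian $1/\pi$. As $y\to+\infty$, $\Ai$ and its derivatives decay exponentially and $\Bi\to+\infty$. Moreover, $|\Ai(y)|\le C|y|^{-1/4}$ and $\Ai'(a_k)^2\sim|a_k|^{1/2}/\pi$. In particular,
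\begin{equation}\label{airy}
\frac{\|V_k\|}{\Ai'(a_k)^2}\le C\Bigl(\frac{\log|a_k|}{|a_k|}\Bigr)^{1/2}\to0,\qquad k\to\infty.
\end{equation}

\section{Convergence of Nonnegative Supersolutions of the Airy Equation}

In the variables $r=e^\tau=(2\gamma t)^{1/3}$ and $u(t,z)=r^{-1/2}U(\tau,z/r)$, the Airy equation $u_t+\frac\gamma6u_{zzz}=0$ becomes $U_\tau+LU=0$, where
$$
Lf:=\tfrac14f'''-yf'-\tfrac12f.
$$
This section is devoted to its nonnegative supersolutions. The energy flux
\begin{equation}\label{flux}
F[f]:=\tfrac14ff''-\tfrac18f'^2-\tfrac12yf^2=\tfrac18\bigl((f^2)''-3f'^2-4yf^2\bigr)
\end{equation}
satisfies $F[f]'=fLf$. The classical identity $L(\Ai^2)=0$ gives, in the sense of distributions,
\begin{equation}\label{LV}
LV_k=\tfrac12\Ai'(a_k)^2\,\delta_{a_k}\ge0.
\end{equation}

Let $X$ be the Banach space of $C^3$ functions with $\max_{i\le3}\sup_y(1+|y|)^3|f^{(i)}(y)|<+\infty$. For $f\in X$ we have $\ip f{Lf}=0$. We call $U(\tau,y)$ {\bf regular} if $\tau\mapsto U(\tau)\in X$ is continuous and piecewise $C^1$. Throughout, $\zeta$ is a fixed smooth even function that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $[0,\infty)$.

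The following lemma restricts the leftward flux of a nonnegative function. We write $t_+:=\max(t,0)$.

\begin{lemma}\label{fluxlemma}
Let $f\in C^3(\bR)$ be nonnegative, $\rho>0$ and $y\in\bR$. There is an interval $J\subseteq[y-2/\rho,y+2/\rho]$ such that $f\le f(y)$ on $J$ and
$$
-F[f](y)\le\tfrac12\bigl(y+2/\rho+\rho^2\bigr)_+f(y)^2+\int_J|fLf|.
$$
\end{lemma}
\begin{proof}
Put $Q:=ff''-\frac12f'^2+2\rho^2f^2$, so that $4F[f](z)=Q(z)-2(z+\rho^2)f(z)^2$. Since $F[f]'=fLf$, it suffices to find $y_*$ such that $|y_*-y|\le\pi/(2\rho)$, $Q(y_*)\ge0$, and $f\le f(y)$ between $y$ and $y_*$.

If $Q(y)\ge0$, take $y_*=y$. Otherwise, as $Q$ is invariant under reflection, we may assume $f'(y)\le0$. Let $[y,y_*)$ be the largest interval of this form on which $Q<0$. Since $Q$ vanishes at the zeros of $f$, the function $g:=\sqrt f$ is positive on this interval, and $Q=2g^3(g''+\rho^2g)$. Thus $g$ is concave and nonincreasing there. If $y_*>y+\pi/(2\rho)$, then
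$$
z\mapsto g'(z)\cos\rho(z-y)+\rho g(z)\sin\rho(z-y)
$$
would decrease on $[y,y+\pi/(2\rho)]$ from a nonpositive value to a positive one. Hence $y_*\le y+\pi/(2\rho)$ and $Q(y_*)=0$.
\end{proof}

We can now establish the main result of this section.

\begin{theorem}\label{super}
Let $U\ge0$ be regular on $[\tau_0,\infty)$ with $\sup_\tau\|U(\tau)\|<+\infty$. Suppose that
$$
U_\tau+LU=\Lambda+R,\qquad \Lambda\ge0,\qquad \int_{\tau_0}^\infty\|R(\tau)\|\,d\tau<+\infty.
$$
Then $U(\tau)$ converges in $L^2(\bR)$ to an element of $\cC$.
\end{theorem}
\begin{proof}
{\em Step 1: averaging in time.} From $\frac d{d\tau}\|U\|^2=2\ip U{\Lambda+R}$ we see that $\int\ip U\Lambda\,d\tau<+\infty$ and that $\|U(\tau)\|$ converges. Let a superscript $+$ denote evaluation at $\tau+\varepsilon$, where $\varepsilon\geq0$. By positivity,
$$
\tfrac12\tfrac d{d\tau}\|U^+-U\|^2\le\ip U\Lambda+\ip{U^+}{\Lambda^+}+C(\|R\|+\|R^+\|).
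$$
The integral of the right side over $[T,\infty)$ tends to zero as $T\to\infty$, uniformly in $\varepsilon$. Hence $U$ is uniformly continuous with values in $L^2$, and the averages $\delta^{-1}\int_0^\delta U(\tau+\varepsilon)\,d\varepsilon$ converge to $U$ uniformly as $\delta\to0$. These averages satisfy the hypotheses of the theorem. As $\cC$ is closed, it suffices to treat them. We may thus assume that $\|U_\tau\|$ and $\|R\|$ are bounded. Note that $\Theta:=U(\Lambda+|R|)$ is integrable on $[\tau_0,\infty)\times\bR$.

{\em Step 2: the zeros of $\Ai$.} By (\ref{LV}),
$$
\tfrac d{d\tau}\ip U{V_k}=\tfrac12\Ai'(a_k)^2U(\tau,a_k)+\ip\Lambda{V_k}+\ip R{V_k}.
$$
The first two terms on the right are nonnegative. Therefore $\ip{U(\tau)}{V_k}$ converges for each $k$, and by (\ref{airy}),
\begin{equation}\label{epsk}
\varepsilon_k:=\int_{\tau_0}^\infty U(\tau,a_k)\,d\tau\le \frac{C\|V_k\|}{\Ai'(a_k)^2}\to0,\qquad k\to\infty.
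\end{equation}

{\em Step 3: compactness.} For every $y$,
\begin{equation}\label{balance}
\frac12\frac d{d\tau}\int_{-\infty}^yU^2=-F[U](y)+\int_{-\infty}^yU(\Lambda+R).
\end{equation}
Let $a_k\le-3$. Apply Lemma \ref{fluxlemma} with $y=a_k$ and $\rho=1$. Since $LU=\Lambda+R-U_\tau$ and $U\le U(\tau,a_k)$ on $J$, we get
$$
-F[U](a_k)\le CU(\tau,a_k)+\int_{a_k-2}^{a_k+2}\Theta.
$$
Consequently,
$$
\sup_T\int_{y<a_k}U(T)^2\le\int_{y<a_k}U(\tau_0)^2+C\varepsilon_k+4\iint_{y<a_k+2}\Theta\ \to0,\qquad k\to\infty.
$$
For the right tail, fix $T$ and $Z\ge1$, and put $\omega(\tau,y):=(1-\zeta(ye^{\tau-T}/Z)){\bf 1}_{y>0}$ for $\tau\le T$. Then $\omega_y\ge0$ and $\omega_\tau=y\omega_y$. By (\ref{flux}),
$$
\frac12\frac d{d\tau}\int\omega U^2\le\frac18\int\omega_{yyy}U^2+\int\omega\Theta\le CZ^{-3}e^{3(\tau-T)}+\int_{y>Z}\Theta.
$$
It follows that
$$
\sup_T\int_{y>2Z}U(T)^2\le\int_{y>Z}U(\tau_0)^2+CZ^{-3}+2\iint_{y>Z}\Theta\ \to0,\qquad Z\to\infty.
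$$

Next let $J$ be a compact interval. Testing the equation against a nonnegative bump function bounds $\Lambda(\tau)$, and hence $LU(\tau)$, in $L^1(J)$. By variation of constants, $U(\tau)$ is the sum of a function bounded in $C^2(J)$ and an element of the three-dimensional kernel of $L$. The latter is bounded in $L^2(J)$, hence in $C^2(J)$. Together with the tail estimates, this shows that $\{U(\tau)\}$ is relatively compact in $L^2(\bR)\cap C^1_{\rm loc}(\bR)$.

{\em Step 4: identification of a limit point.} Along some sequence $T\to\infty$, the measures $(T-\tau_0)^{-1}\int_{\tau_0}^T\delta_{U(\tau)}\,d\tau$ converge weakly to a probability measure $P$, which is carried by the limit points of $U(\tau)$. Put
$$
M(y):=\int f(y)^2\,dP(f),\qquad M_1(y):=\int f'(y)^2\,dP(f).
$$
Then $M\in L^1\cap C^1$ and $M_1$ is continuous. Since $\varepsilon_k<+\infty$ and $U\geq0$, we have $M(a_k)=0$ for all $k\geq1$. By (\ref{balance}), the time averages of $F[U](y)$ tend to zero uniformly in $y$. Thus (\ref{flux}) gives $M''=3M_1+4yM$, and $M\in C^2$. Wherever $M>0$, the function $H:=M^{1/4}$ therefore satisfies
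\begin{equation}\label{rigid}
H''-yH=\frac34M^{-3/4}\Bigl(M_1-\frac{M'^2}{4M}\Bigr)=\frac34M^{-3/4}\int\Bigl(f'-\frac{M'}{2M}f\Bigr)^2dP(f)\ge0.
\end{equation}

The variable $z:=\pi\Bi(y)/\Ai(y)$ has derivative $\Ai^{-2}$ and maps $I_k$ onto $\bR$. In this variable, $G:=H/|\Ai|$ satisfies $G_{zz}=|\Ai|^3(H''-yH)\ge0$ wherever $G>0$. Being continuous and nonnegative, $G$ is convex on $\bR$. The quotient $G/|z|=H/(\pi|\Bi|)$ has lower limit zero at both ends of $I_k$. At a finite end this holds because $H$ vanishes there and $\Bi$ does not. At $+\infty$ it holds because $M\in L^1$. Hence $G$ is constant.

If this constant is zero, then $P$-almost every $f$ vanishes on $I_k$. Otherwise equality holds in (\ref{rigid}), and $P$-almost every $f$ satisfies $f'=2(\Ai'/\Ai)f$ on $I_k$. Therefore some limit point $V$ equals $c_k\Ai^2$ on every $I_k$, with $c_k\ge0$.

{\em Step 5: convergence.} The function $V$ lies in the closed span of the $V_k$, so $\ip{U(\tau)}V$ converges by Step 2. As $\|U(\tau)\|$ converges, so does $\|U(\tau)-V\|$, and its limit must be zero. Integrating the equation over $[T,T+1]$ and letting $T\to\infty$ gives $LV\ge0$. Since $LV=\frac12\sum_k(c_k-c_{k+1})\Ai'(a_k)^2\delta_{a_k}$, we conclude that $V\in\cC$.
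\end{proof}

\section{Convolutional Neural Networks as Supersolutions}

In this section and the next, $w$ is a low-pass mask of order three, $(u_n)$ is a trajectory, and $f_n:=S_nu_n$. We shall smooth and interpolate the trajectory while keeping both $u_n$ and $\lambda_n$ nonnegative.

Choose an even Schwartz function $\psi\ge0$ with $\int\psi=1$ and with $\hat\psi$ supported in $[-1,1]$. Put $p(y):=\frac2\pi(1+y^2)^{-2}$ and $\varphi:=\psi*p$. Then $\hat\varphi\in C^2$ is supported in $[-1,1]$, $|\hat\varphi|\le1$, and
\begin{equation}\label{phi}
|1-\hat\varphi(\eta)|+|\eta\hat\varphi'(\eta)|\le C\min(1,\eta^2).
\end{equation}

\begin{lemma}\label{positive}
For all sufficiently large $h$ and all $\vartheta\in[-1,1]$, the function $m(\xi)^\vartheta\hat\varphi(h\xi)$ is the Fourier transform of a nonnegative function.
\end{lemma}
\begin{proof}
After a dilation, the function in question is $(\psi+g)*p$, where $\hat g(\eta)=(m(\eta/h)^\vartheta-1)\hat\psi(\eta)$. The function $g$ is real and tends to zero in the Schwartz space as $h\to\infty$, uniformly in $\vartheta$. The claim follows from $\psi*p\ge cp$ and $|g*p|\le4p\int(1+z^2)^2|g(z)|\,dz$.
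\end{proof}

Fix $\kappa\in(0,1)$. For real $t$ beyond a threshold depending only on $w$ and $\kappa$, put
$$
r=e^\tau:=(2\gamma t)^{1/3},\qquad K:=r^\kappa,\qquad h:=r/K,\qquad \xi:=\eta/r,\qquad \tau_n:=\log r_n.
$$
For $t=n+\vartheta$ with $0\le\vartheta\le1$, define $U$ by
\begin{equation}\label{defU}
\begin{aligned}
\mu_t(\xi)&:=(1-\vartheta)m(\xi)^\vartheta e^{i\alpha n\xi}\hat u_n(\xi)+\vartheta m(\xi)^{\vartheta-1}e^{i\alpha(n+1)\xi}\hat u_{n+1}(\xi),\\
\hat U(\tau,\eta)&:=r^{-1/2}\hat\varphi(\eta/K)\mu_t(\xi).
\end{aligned}
\end{equation}

\begin{lemma}\label{embed}
The function $U$ is regular, nonnegative and bounded in $L^2$, and
\begin{equation}\label{eqU}
U_\tau+LU=\Lambda+BU+E,\qquad\Lambda\ge0.
\end{equation}
Here $B$ is a Fourier multiplier whose symbol $B(\tau,\eta)$ satisfies
\begin{equation}\label{B}
{\rm Re}\,B\le0,\qquad |B|\le C\eta^4/r,\qquad |B|+|\partial_\tau B|+K|\partial_\eta B|\le CK^4/r.
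\end{equation}
Moreover,
\begin{equation}\label{E}
\begin{aligned}
|\hat E(\tau,\eta)|&\le C(\eta/K)^2\,r^{-1/2}\bigl(|\hat u_n(\xi)|+|\hat u_{n+1}(\xi)|\bigr){\bf 1}_{|\eta|\le K},\\
|\hat U(\tau_n,\eta)-\hat f_n(\eta)|&\le C\min(1,\eta^2/K^2)\,|\hat f_n(\eta)|.
\end{aligned}
\end{equation}
The constants in (\ref{B}) and (\ref{E}) do not depend on the trajectory.
\end{lemma}
\begin{proof}
The function $U$ is the convolution of a dilate of $p$ with a Schwartz function that depends continuously and piecewise smoothly on $\tau$. Hence it is regular. It is nonnegative by Lemma \ref{positive}, and $\|U(\tau)\|\le C\|u_n\|$ by Parseval's identity. By (\ref{defect}),
$$
\partial_t\mu_t=(\log m)\mu_t+m^{\vartheta-1}e^{i\alpha(n+1)\xi}\hat\lambda_n.
$$
We have $dt/d\tau=3t$, and $L$ acts on the Fourier side as $-\frac i4\eta^3+\eta\partial_\eta+\frac12$. Differentiating (\ref{defU}) thus gives (\ref{eqU}) with
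$$
\hat\Lambda=3t\,r^{-1/2}\hat\varphi(h\xi)m(\xi)^{\vartheta-1}e^{i\alpha(n+1)\xi}\hat\lambda_n(\xi),\qquad
\hat E=(1-\kappa)\frac\eta K\hat\varphi'\Bigl(\frac\eta K\Bigr)r^{-1/2}\mu_t(\xi),
$$
$$
B(\tau,\eta)=\zeta(\eta/K)\bigl(3t\log m(\eta/r)-\tfrac i4\eta^3\bigr).
$$
Lemma \ref{positive} shows that $\Lambda\ge0$. Since $3t\cdot\frac{i\gamma}6\xi^3=\frac i4\eta^3$, the bounds (\ref{B}) follow from (\ref{logm}) and $|m|\le1$. Finally, (\ref{E}) follows from (\ref{phi}) and
\begin{equation}\label{fhat}
\hat f_n(\eta)=r_n^{-1/2}\,\frac{\sin(\xi/2)}{\xi/2}\,e^{i\alpha n\xi}\hat u_n(\xi),\qquad\xi=\eta/r_n.
\end{equation}
\end{proof}

\section{Frequency Localization of Deep Convolutional Neural Networks}

To apply Theorem \ref{super} to (\ref{eqU}), we need $\|BU+E\|$ to be integrable. For $BU$ this holds when $\kappa<1/4$. For $E$ we must know that $f_n$ has little energy at frequencies near or above $K$. We prove in this section that this is true for every $\kappa>0$.

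Call $\kappa\in(0,1)$ {\bf admissible} for the trajectory if $\|\hat f_n\|_{L^2(|\eta|>r_n^\kappa)}=O(r_n^{-c})$ for some $c>0$. Suppose that $U$ is built with a parameter $\kappa$ larger than an admissible number $\kappa'$. Splitting (\ref{E}) at $|\eta|=2r^{\kappa'}$ and using (\ref{fhat}), we obtain
\begin{equation}\label{small}
\|E(\tau)\|\le Ce^{-c\tau},\qquad\|U(\tau_n)-f_n\|\le Ce^{-c\tau_n}.
\end{equation}

\begin{lemma}\label{work}
If (\ref{small}) holds, then $\int_T^\infty\ip U\Lambda\,d\tau\le Ce^{-cT}$.
\end{lemma}
\begin{proof}
On $|\xi|\le1/h$ we have $|m|^{-2}\le1+Ch^{-4}$ and $-\log|m|^2\le|m|^{-2}(1-|m|^2)$. By convexity, $|\mu_t|^2\le|m|^{-2}((1-\vartheta)|\hat u_n|^2+\vartheta|\hat u_{n+1}|^2)$. Hence
$$
-2\ip U{BU}=\frac{3t}{2\pi}\int(-\log|m|^2)|\hat\varphi(h\xi)\mu_t(\xi)|^2d\xi\le(1+Ch^{-4})\bigl((1-\vartheta)D_n+\vartheta D_{n+1}\bigr)\frac{dt}{d\tau}.
$$
Let $e_\infty:=\lim\|u_n\|^2=\lim\|U(\tau_n)\|^2$. We integrate $\frac d{d\tau}\|U\|^2=2\ip U{\Lambda+BU+E}$ and use (\ref{defect}) to get
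$$
2\int_{\tau_n}^\infty\ip U\Lambda\,d\tau\le e_\infty-\|U(\tau_n)\|^2+(1+Ce^{-c\tau_n})(\|u_n\|^2-e_\infty)+Ce^{-c\tau_n}.
$$
Since $\|u_n\|=\|f_n\|$, the right side is $O(e^{-c\tau_n})$ by (\ref{small}).
\end{proof}

\begin{theorem}\label{freq}
Every $\kappa\in(0,1)$ is admissible. Consequently, (\ref{small}) holds for every $\kappa\in(0,1)$.
\end{theorem}
\begin{proof}
By (\ref{fhat}) and Lemma \ref{basic},
$$
\int_{|\eta|>r_n^\kappa}|\hat f_n|^2d\eta=\int_{|\xi|>r_n^{\kappa-1}}\frac{|\widehat{\nabla u_n}(\xi)|^2}{\xi^2}\,d\xi\le Cr_n^{2-2\kappa-3/q}.
$$
Thus the infimum $\kappa_*$ of the admissible numbers is less than $1$. Assume that $\kappa_*>0$. Since $4\kappa_*-1<3\kappa_*$, we can choose
$$
0<\beta<\kappa_*<\kappa<1\quad\mbox{with}\quad3\beta>4\kappa-1.
$$
Then also $2\beta>3\kappa-1$. We build $U$ with this $\kappa$, so that (\ref{small}) holds. We shall show that every number in $(\beta,1)$ is admissible, which is a contradiction.

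Let $T=\tau_n$ be large, and put $Z:=e^{2\beta T}$ and $\delta:=Z^{-3/2}$. Call a quantity {\em negligible} if it is $O(e^{-cT})$ for some $c>0$. Multiplication by $T$ preserves this property. By the choice of $\beta$,
\begin{equation}\label{negl}
\delta K^4/r\ \mbox{ and }\ Z^{-1}K^3/r\ \mbox{ are negligible, uniformly for }\tau\le T+2.
\end{equation}
The sequences $u_i$ are bounded and supported in $|j|\le Ci$. Hence (\ref{defU}) gives $\|U_\tau\|+\|yU\|\le Ce^{A\tau}$ for some $A\ge1$. We start our estimates at $T_0:=\beta T/A$, where this bound equals $CZ^{1/2}$.

{\em Step 1: averaging in time.} Let $0\le\varepsilon\le\delta$, let $+$ denote evaluation at $\tau+\varepsilon$, and put $\Delta:=U^+-U$. By (\ref{eqU}) and $\ip\Delta{B^+\Delta}\le0$,
$$
\tfrac12\tfrac d{d\tau}\|\Delta\|^2+\ip{U^+}\Lambda+\ip U{\Lambda^+}\le\ip U\Lambda+\ip{U^+}{\Lambda^+}+\ip\Delta{(B^+-B)U+E^+-E}.
$$
The absolute value of the right side has a negligible integral over $[T_0,T+1]$, by Lemma \ref{work}, (\ref{B}), (\ref{small}) and (\ref{negl}). Also $\|\Delta(T_0)\|\le C\delta Z^{1/2}$. Therefore
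$$
\sup_{[T_0,T+1]}\|\Delta\|\quad\mbox{and}\quad\int_{T_0}^{T+1}\bigl(\ip{U^+}\Lambda+\ip U{\Lambda^+}\bigr)\,d\tau
$$
are negligible, uniformly in $\varepsilon$. Let $\bar U$ and $\bar\Lambda$ be the averages of $U$ and $\Lambda$ over $[\tau,\tau+\delta]$. Averaging (\ref{eqU}), we obtain on $[T_0,T]$
$$
\bar U_\tau+L\bar U=\bar\Lambda+B\bar U+R,\qquad R:=\frac1\delta\int_0^\delta\bigl((B^+-B)U^++E^+\bigr)\,d\varepsilon.
$$
By the preceding estimates, $\int_{T_0}^T\ip{\bar U}{\bar\Lambda}\,d\tau$ is negligible. So are $\|R\|$, $\|\bar U-U\|$ and $\delta\|\bar U_\tau\|=\|U(\tau+\delta)-U(\tau)\|$, uniformly on $[T_0,T]$. Thus $L\bar U=\bar\Lambda+g$ with $\delta\|g\|$ negligible. From $\ip{\bar U}{L\bar U}=0$ we get $\ip{\bar U}{\bar\Lambda}=-\ip{\bar U}g$. Since $\bar U\bar\Lambda\ge0$, this implies
\begin{equation}\label{ULU}
\int|\bar UL\bar U|\,dy\le2\|\bar U\|\|g\|\le Ce^{-cT}Z^{3/2},\qquad T_0\le\tau\le T.
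\end{equation}

{\em Step 2: localization in space.} Put $\zeta_Z(y):=\zeta(y/Z)$ and $\omega:=(1-\zeta_Z)^2$. Then
\begin{equation}\label{outer}
\frac12\frac d{d\tau}\int\omega\bar U^2=\int\omega'F[\bar U]+\ip{\omega\bar U}{B\bar U}+\ip{\omega\bar U}{\bar\Lambda+R}.
\end{equation}
On $y>0$ we have $\omega'\ge0$, so by (\ref{flux}) this half-line contributes at most $CZ^{-3}$ to the first term. On $y<0$ we have $-C/Z\le\omega'\le0$, with support in $[-2Z,-Z]$. There we apply Lemma \ref{fluxlemma} with $\rho=(Z/2)^{1/2}$, for which $(y+2/\rho+\rho^2)_+=0$. This half-line contributes at most $CZ^{-3/2}\int|\bar UL\bar U|$, which is negligible by (\ref{ULU}).

For the second term, write $\zeta_Z(y)=\frac1{2\pi}\int\hat\zeta(a)e^{iay/Z}da$. The commutator of $B$ with multiplication by $e^{iay/Z}$ has norm at most $|a|Z^{-1}\sup|\partial_\eta B|$. Since ${\rm Re}\,B\le0$, it follows that
$$
\ip{\omega\bar U}{B\bar U}\le C\|B\zeta_Z-\zeta_ZB\|_{L^2\to L^2}\le CZ^{-1}K^3/r.
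$$
The last term of (\ref{outer}) has a negligible integral by Step 1. Initially, $\int\omega\bar U(T_0)^2\le Z^{-2}\|y\bar U(T_0)\|^2\le C/Z$. Integrating (\ref{outer}), we find that $\|(1-\zeta_Z)f\|$ is negligible for $f:=\bar U(T)$.

{\em Step 3: localization in frequency.} By (\ref{flux}), Lemma \ref{fluxlemma} with the same $\rho$, and (\ref{ULU}),
$$
3\int\zeta_Z^2f'^2=\int\bigl((\zeta_Z^2)''-4y\zeta_Z^2\bigr)f^2-8\int\zeta_Z^2F[f]\le CZ+CZ^{-1/2}\int|fLf|\le CZ.
$$
Hence $\|(\zeta_Zf)'\|\le Cr_n^\beta$, while $\|f_n-\zeta_Zf\|$ is negligible. For $\kappa'\in(\beta,1)$, we conclude that
$$
\|\hat f_n\|_{L^2(|\eta|>r_n^{\kappa'})}\le Cr_n^{\beta-\kappa'}+Cr_n^{-c}.
$$
So $\kappa'$ is admissible, and the proof is complete.
\end{proof}

\section{Convergence of Deep Convolutional Neural Networks}

We now combine the results of the previous sections to obtain the limit theorem.

\begin{theorem}\label{main}
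Let $w$ be a low-pass mask of order three, and let the masks and biases satisfy (\ref{summable}). Then the CNN (\ref{cnn}) converges uniformly after rescaling to a Lipschitz map $\cN:[0,1]^d\to\cC$. That is, there are Lipschitz functions $c_1\ge c_2\ge\cdots\ge0$ on $[0,1]^d$ such that
$$
\lim_{n\to\infty}\ \sup_{x\in[0,1]^d}\Bigl\|S_n\cN_n(x)-\sum_{k=1}^\infty c_k(x)\Ai^2\,{\bf 1}_{I_k}\Bigr\|_{L^2(\bR)}=0.
$$
\end{theorem}
\begin{proof}
Consider first a trajectory, and build $U$ with $\kappa=1/5$. By (\ref{B}) and Theorem \ref{freq}, $\|BU+E\|\le Ce^{-c\tau}$. Theorem \ref{super} and (\ref{small}) show that $S_nu_n$ converges to an element of $\cC$.

We apply this to the trajectories $u_n=\cT^{n-N}\cN_N(x)$. By Lemma \ref{perturb}, $S_n\cN_n(x)$ is a Cauchy sequence, and its limit lies in the closed set $\cC$. The maps $S_n\cN_n$ have a common Lipschitz constant. Hence the convergence is uniform on the cube and the limit is Lipschitz.
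\end{proof}

It remains to see that the limit is a meaningful function of the input. This needs an estimate that is uniform over trajectories. The exponent below matters because it exceeds $1/2$.

\begin{lemma}\label{lower}
Let $w$ be a low-pass mask of order three. There are constants $N_0$ and $C_k$, $k\ge1$, with the following property. If $(u_n)_{n\ge N}$ is a trajectory, $N\ge N_0$ and $V=\lim S_nu_n$, then
$$
\ip{S_Nu_N}{V_k(\cdot-z)}\le\ip V{V_k}+C_k\,r_N^{-4/7}\|u_N\|\qquad\mbox{for all }z\in\bR.
$$
\end{lemma}
\begin{proof}
Build $U$ with $\kappa=2/7$ and put $\Phi(\tau,y):=V_k(y-ze^{\tau_N-\tau})$. Then $\Phi_\tau+L\Phi$ is a translate of $LV_k$, and is nonnegative by (\ref{LV}). Thus (\ref{eqU}) gives $\frac d{d\tau}\ip U\Phi\ge\ip{BU+E}\Phi$.

Since $V_k\in L^1$ and $V_k'''$ is a finite measure, $|\hat\Phi(\tau,\eta)|\le C_k(1+|\eta|)^{-3}$. As $\hat U$ is supported in $|\eta|\le K$, (\ref{B}) and (\ref{E}) yield
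$$
|\ip{BU+E}\Phi|\le C_k\bigl(r^{-1}K^{3/2}+K^{-2}\bigr)\|u_N\|\le C_kr^{-4/7}\|u_N\|.
$$
By (\ref{E}) again, $|\ip{U(\tau_N)-S_Nu_N}{\Phi(\tau_N)}|\le C_kr_N^{-4/7}\|u_N\|$. We integrate from $\tau_N$ to $\tau_n$ and let $n\to\infty$. Then $\Phi(\tau_n)\to V_k$, and $U(\tau_n)\to V$ by Theorem \ref{freq}.
\end{proof}

\begin{theorem}\label{nonzero}
Let $w$ be a low-pass mask of order three, and let $w^{(n)}=w$ and $\bbb_n=0$ for all $n$.
\begin{enumerate}
\item For every nonzero $x\in[0,1]^d$, we have $c_1(x)>0$. In particular, $\lim_n\|\cN_n(x)\|>0$.
\item The limits $\cN(x)$, with $x\in[0,1]^d$ and $d\ge1$, form a dense subset of $\cC$. In particular, for every $k$ the functions $c_1,\dots,c_k$ are linearly independent on $[0,1]^d$ when $d$ is large.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $u_n:=\cN_n(x)$ with $x\ne0$, and suppose that $c_1(x)=0$. Then $\cN(x)=0$. Since $V_1$ has a positive lower bound on $[0,1]$, Lemma \ref{lower} gives $\int_z^{z+1}S_Nu_N\le Cr_N^{-4/7}$ for all $z$. Therefore
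\begin{equation}\label{upper}
\ip{S_Nu_N}{\sech}\le Cr_N^{-4/7}.
\end{equation}
On the other hand, $\gamma_1=\gamma_2=0$ and $|\sech'''(y+v)|\le C\sech y$ for $|v|\le1$. For large $N$, Taylor's formula gives
$$
\sum_iw_i\sech\Bigl(y+\frac{i-\alpha}{r_N}\Bigr)\ge\Bigl(1-\frac CN\Bigr)\sech y,\qquad y\in\bR.
$$
Put $A_n:=\sum_j(u_n)_j\sech((j-\alpha n)/r_N)$. Since $u_{n+1}\ge w*u_n$ and $u_n\ge0$, we get $A_{n+1}\ge(1-C/N)A_n$. Thus $A_N\ge c>0$, and $\ip{S_Nu_N}{\sech}\ge cr_N^{-1/2}$. This contradicts (\ref{upper}) and proves the first claim.

For the second claim, let $V$ be a finite nonnegative combination of the $V_k$. Such functions are dense in $\cC$. By taking truncated cell averages, we find for large $N$ finitely supported sequences $v_N$ with entries in $[0,1]$ such that $S_Nv_N\to V$. Let $V^{(N)}$ be the rescaled limit of the trajectory that starts from $v_N$ at time $N$. Then $\|V^{(N)}\|\le\|V\|+o(1)$, and Lemma \ref{lower} with $z=0$ gives $\ip{V^{(N)}}V\ge\|V\|^2-o(1)$. Hence $V^{(N)}\to V$.

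A shift of $v_N$ is an input $x\in[0,1]^d$ for all large $d$. Fixed shifts of $j$ and $n$ change the rescaled outputs by translations and dilations that tend to the identity. So $\cN(x)=V^{(N)}$, which proves density. Approximating $V_1,\dots,V_k$ in this way gives the linear independence.
\end{proof}

Masks of even order behave in the opposite way. They include all nonnegative low-pass masks and all symmetric ones.

\begin{theorem}\label{even}
Let $w$ be a low-pass mask of even order $\nu$, and assume (\ref{summable}). Then $\|\cN_n(x)\|\to0$ uniformly on $[0,1]^d$.
\end{theorem}
\begin{proof}
By Lemma \ref{perturb}, it suffices to show that $\|u_n\|\to0$ along every trajectory $(u_n)_{n\ge0}$. By (\ref{logm}) and $|m|\le1$, we have $\log m(\xi)=-a\xi^\nu+O(|\xi|^{\nu+1})$ with $a>0$. Thus $2q=\nu$ in Lemma \ref{basic}. For small real $\theta$,
$$
\sup_{|\xi|\le\pi}|m(\xi+i\theta)|\le e^{C\theta^\nu}.
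$$
Near $\xi=0$ this follows from ${\rm Re}(\xi+i\theta)^\nu\ge\frac12\xi^\nu-C\theta^\nu$, and elsewhere from $|m(\xi)|<1$. Since $|\sigma(t)|\le|t|$, we obtain
$$
\|e^{\theta(j-\alpha n)}u_n\|\le e^{Cn\theta^\nu}\|e^{\theta j}u_0\|.
$$
The choices $\theta=\pm n^{-1/\nu}$ give $\|(j-\alpha n)u_n\|\le Cn^{1/\nu}$. Summation by parts then yields
$$
\|u_n\|^2=-\sum_j(j-\alpha n)\bigl((u_n)_j^2-(u_n)_{j-1}^2\bigr)\le Cn^{1/\nu}\|\nabla u_n\|.
$$
By Lemma \ref{basic}, $\sum_n\|u_n\|^{2\nu}/n<+\infty$. As $\|u_n\|$ is nonincreasing, it tends to zero.
\end{proof}

A mask $(w_0,\dots,w_s)$ is called minimum-phase if $W(z):=\sum_jw_jz^j$ has no zeros in $|z|<1$. For such masks we obtain a necessary and sufficient condition.

\begin{corollary}\label{iff}
Let $w$ be a minimum-phase low-pass mask, let $w^{(n)}=w$ and $\bbb_n=0$, and let $x\in[0,1]^d$ be nonzero. Then $\lim_n\|\cN_n(x)\|>0$ if and only if $\gamma_2=0$. In that case $w$ has order three, and the network converges after rescaling to a nonzero squared Airy profile.
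\end{corollary}
\begin{proof}
By Theorems \ref{main}, \ref{nonzero} and \ref{even}, it suffices to exclude $\nu\ge4$. We use the theorem of Burns and Krantz \cite{BK}: a holomorphic self-map $g$ of the unit disc with $g(z)=z+O(|z-1|^4)$ as $z\to1$ is the identity.

The function $\Psi(z):=-\log W(e^{-z})$ is holomorphic near $0$ and on the right half-plane, which it maps into itself by the maximum principle. It satisfies $\Psi(z)=\alpha z+O(|z|^\nu)$, and $\alpha>0$ by Hopf's lemma. If $\nu\ge4$, we conjugate $\Psi/\alpha$ by a Cayley transform and obtain $\Psi(z)=\alpha z$. Then $|\hat w|\equiv1$, which is impossible for a low-pass mask.
\end{proof}

Let us comment on examples. The extremal-phase Daubechies mask with $2N$ entries, normalized to have sum one, is minimum-phase up to reversal. It satisfies $|\hat w(\xi)|^2=1-|\hat w(\xi+\pi)|^2$, and $\hat w$ has a single zero modulo $2\pi$, of multiplicity $N$ at $\pi$, \cite{Daubechies}. For $N\ge2$ it is therefore low-pass with $\gamma_2=0$. Thus all these masks lead to squared Airy profiles, whereas the Haar mask loses the signal.

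For the masks (\ref{LW}), the network without biases is the Lax--Wendroff scheme with negative values clipped at each step. Since $\|u_n\|_{\ell^1}=|r_n|^{1/2}\|S_nu_n\|_{L^1}$, Theorems \ref{main} and \ref{nonzero} show that clipping makes the total mass of any nonzero input grow at least like $n^{1/6}$.

Finally, the proofs use only that $\sigma$ is $1$-Lipschitz, $\sigma(0)=0$ and $\sigma(t)\ge\max(t,0)$. All the results therefore also hold for the activation function $|t|$. Masks of odd order $\nu\ge5$, which are never minimum-phase, are not covered by our theorems.

\end{document}
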